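\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathcal E}
\newcommand{\Nb}{\mathcal N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Robust Feasibility of Schr\"odinger Bridges over Discrete-Time Nonlinear Systems via a Hall-Type Cut Criterion}
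\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when maximum-entropy (MaxEnt) distribution steering of a deterministic discrete-time system, and hence the associated Schr\"odinger bridge problem, has finite cost \emph{robustly}, that is, for all targets whose density relative to a given target is uniformly close to one. For arbitrary Borel dynamics and marginals, we show that this happens if and only if a Hall-type integral over cuts converges. Our main result removes the entropy from this criterion. It assumes smooth dynamics and locally Lipschitz costs of polynomial growth, a convex input set, an input cost growing at least like a power, marginals with $L^1$-H\"older densities and an initial moment, and a rank condition along a single forward--backward path. Then MaxEnt steering is robustly feasible if and only if unregularized steering is, and both properties are equivalent to an integral test on the cheapest input that crosses a cut. Point-to-point reachability is not required, and each state may reach only a curve. When these equivalent conditions hold, the bridge is realized by a Doob-transform policy, and its control cost tends to the unregularized optimum as the entropy weight vanishes. Examples show that neither robustness nor regularity of the densities can be omitted.
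\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper is about the feasibility of Schr\"odinger bridges (SBs) over deterministic discrete-time control systems. An SB is the path measure with prescribed endpoint marginals that is closest to a reference in Kullback--Leibler (KL) divergence~\cite{Leonard,Nutz}. Much of the theory starts by assuming that this divergence can be made finite. When the reference has a positive transition density, the assumption is usually checked on the product of the marginals. For a control system with bounded or few inputs, the product is typically not even admissible.

Ito and Kashima identified SBs with the optimal state processes of maximum-entropy (MaxEnt) distribution steering, first for linear systems~\cite{IKlinear} and then for nonlinear systems with general costs and input constraints~\cite{IK}. The nonlinear theory presupposes a policy with finite MaxEnt cost. Their sufficient conditions for this require that almost every initial state reach almost every target state, globally or within finitely many matched blocks, through a uniformly large family of regular inputs. In particular, they require $mN\ge n$, where $m$, $N$ and $n$ are the input dimension, the horizon and the state dimension. Less conservative conditions are left as an open problem in~\cite{IK}.

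There is an obvious necessary condition: the target must be reachable at finite control cost by \emph{some} policy. Such a policy may be deterministic, and then its MaxEnt cost is infinite. Adding noise to it changes the terminal distribution, and it is not clear that the error can be corrected exactly. We prove that, for smooth systems and mildly regular marginals, and under a rank condition along a single path, the obvious condition is sufficient as soon as it survives small relative perturbations of the target.

{\it Contributions:}
\begin{enumerate}
\item For arbitrary Borel dynamics and marginals, we give a necessary and sufficient condition for robust finite-cost feasibility of MaxEnt steering, in terms of the reference probability of crossing cuts (Theorem~\ref{thm:cut}). The condition also yields integrable Schr\"odinger potentials and a factorized optimal policy.
\item Under the smoothness, growth, density and rank hypotheses of Assumptions~\ref{as:sys}--\ref{as:zig}, we prove that MaxEnt steering is robustly feasible if and only if unregularized steering is. We characterize both by a test that involves only reachability and control cost (Theorem~\ref{thm:main}). The dynamics need not be invertible, the inputs and supports may be unbounded, and $mN<n$ is allowed. For such targets, MaxEnt steering recovers unregularized optimal steering in the limit, with the marginals matched exactly (Theorem~\ref{thm:limit}).
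\item For a compact input set and a compactly supported initial distribution, the test becomes a strict Hall inequality for reachable sets (Corollary~\ref{cor:compact}). For globally invertible polynomial systems with lower semicontinuous densities, the rank hypothesis can be deleted (Proposition~\ref{prop:poly}). Examples~\ref{ex:curve} and~\ref{ex:rough} show that robustness and regularity of the densities are both needed.
\end{enumerate}

{\it Related work:}
Couplings supported in a given relation are characterized by the Hall-type theorems of Strassen and Kellerer~\cite{Strassen,Kellerer}, and reachability conditions for unregularized steering appear in~\cite{EGB}. On a finite state space, such support conditions already decide whether the KL divergence is finite; see~\cite{BV}. On continuous spaces they do not. The closest exact criterion known to us is that of Butucea \emph{et al.}~\cite{BDDF} for ordered real random variables, which involves the logarithm of the gap between consecutive distribution functions. It also covers non-robust marginals, but it is specific to that constraint. The continuous-time underactuated bridges of~\cite{AEG} have a positive transition density.

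Constraint qualifications are a classical route to dual attainment~\cite{BLN}, and our $L^1$ bounds on potentials follow the same principle as those in~\cite{KMS,CMS}. Finite-entropy couplings are usually built by block approximation~\cite{CDPS}. Carlier \emph{et al.}~\cite{CMS} adapt it to moment constraints under a Slater condition. Block approximation spreads mass over products of cells, so it does not preserve a reachability constraint, and it cannot be used when the reference endpoint law is singular with respect to the product of the marginals. Even for a product reference, the limit of vanishing regularization can differ from the unregularized problem when the cost is only lower semicontinuous~\cite{BDK}.

We therefore work on the dual side. The proof borrows the selection of good scales by entropy increments, as in~\cite{HS}, the iteration argument of Khas'minskii~\cite{Kh}, and Yomdin's quantitative Sard theorem~\cite{Yomdin,YC}. Our rank condition is modeled on the forward--backward transitivity of Jakubczyk and Sontag~\cite{JS}.

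{\it Organization:}
Section~\ref{sec:form} defines robust feasibility and cuts. Section~\ref{sec:cut} proves the general criterion, and Section~\ref{sec:main} removes the entropy from it. Section~\ref{sec:special} gives specializations and examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

{\it Notations:}
For $s\in[0,1]$, let $\br{s}:=\min\{s,1-s\}$. The positive part of $v$ is $v_+$, and $\one_A$ is the indicator of $A$. The total variation norm is $\|\cdot\|_{\rm TV}$. The $n$th largest singular value of a matrix is $\sigma_n$. For a function $\varphi$ on a probability space $(X,\mu)$, the nonincreasing quantile function is $\varphi^\downarrow(s):=\inf\{v:\mu(\varphi>v)\le s\}$, $s\in(0,1)$. The constant $C$ may change from line to line.

\section{Problem formulation}\label{sec:form}

\subsection{MaxEnt and unregularized distribution steering}

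Consider the system
\begin{equation}
x_{k+1}=f_k(x_k,u_k),\qquad u_k\in\U,\qquad k=0,\dots,N-1,\qquad x_0\sim\mu_0,
\end{equation}
where $\U\subseteq\R^m$ and $f_k:\R^n\times\U\to\R^n$ are Borel.

\begin{assumption}[Costs]\label{as:cost}
The costs $q_k:\R^n\to[0,\infty)$ and $\ell_k:\U\to[0,\infty)$ are Borel, and $0<\int_\U\ee^{-\ell_k(u)}\dd u<\infty$.
\end{assumption}

Let $R_k$ be the probability measure on $\U$ proportional to $\ee^{-\ell_k(u)}\dd u$. A causal policy $\pi$ draws $u_k$ from a kernel $\pi_k(\cdot\mid h_k)$, where $h_k$ is the history. Its MaxEnt cost is
\[
J(\pi):=\mathbb E^\pi\sum_{k=0}^{N-1}\bigl(q_k(x_k)+\kl{\pi_k(\cdot\mid h_k)}{R_k}\bigr).
\]
Put $d:=mN$, $\V:=\U^N$ and $\Omega:=\R^n\times\V$. A point $z=(x,\bu)\in\Omega$ determines a trajectory with $x_0=x$. Define
\[
\E(z):=x_N,\qquad c(z):=\sum_{k=0}^{N-1}\bigl(q_k(x_k)+\ell_k(u_k)\bigr),\qquad
\bQ(\dd z):=Z^{-1}\ee^{-c(z)}\mu_0(\dd x)\dd\bu,
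\]
where $Z$ normalizes $\bQ$ to a probability measure. If $\bP^\pi$ is the law of $z$ under $\pi$, then $J(\pi)$ and $\kl{\bP^\pi}{\bQ}$ differ by a finite constant~\cite[Proposition~7]{IK}. By disintegration, every probability measure on $\Omega$ with first marginal $\mu_0$ is of the form $\bP^\pi$.

For a target $\nu$, let $\Pi(\nu)$ be the set of probability measures on $\Omega$ under which $x\sim\mu_0$ and $\E(z)\sim\nu$. The values of MaxEnt and unregularized steering are
\begin{equation}
S(\nu):=\inf_{\bP\in\Pi(\nu)}\kl{\bP}{\bQ},\qquad W(\nu):=\inf_{\bP\in\Pi(\nu)}\int c\,\dd\bP,
\end{equation}
with $\inf\varnothing=\infty$. Both are convex in $\nu$. When $S(\nu)<\infty$, there is a unique minimizer, and its state process is the SB for the Feynman--Kac reference induced by $\bQ$~\cite{IK}.

Write $(\varphi\ominus\chi)(z):=\varphi(x)-\chi(\E(z))$. We use the standard duality formula
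\begin{equation}\label{eq:dual}
S(\nu)=\sup\Bigl\{\int\varphi\,\dd\mu_0-\int\chi\,\dd\nu:\ \varphi,\chi\text{ bounded Borel},\ \int\ee^{\varphi\ominus\chi}\dd\bQ\le1\Bigr\}.
\end{equation}
It holds for any probability measure in place of $\bQ$, including when the value is infinite. Indeed, the minimization reduces to the law of $(x,\E(z))$, and sublevel sets of the KL divergence are weakly compact. The value is thus a convex, weakly lower semicontinuous function of the two marginals. Its conjugate is the logarithmic moment generating function, so the Fenchel--Moreau theorem gives~\eqref{eq:dual}.

\subsection{Robust feasibility and cuts}

Fix a target $\mu_N$. For $\kappa\in(0,1]$, let $\Nb_\kappa$ be the set of probability measures $\nu$ with
\[
(1-\kappa)\mu_N\le\nu\le(1+\kappa)\mu_N .
\]
MaxEnt steering is \emph{robustly feasible} at $\mu_N$ if $S$ is finite on some $\Nb_\kappa$. Unregularized steering is robustly feasible if $W$ is finite on some $\Nb_\kappa$. No uniform bound is required, and the perturbations do not change the support of the target.

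\begin{problem}[Robust feasibility]
Determine the targets $\mu_N$ at which MaxEnt steering is robustly feasible.
\end{problem}

For Borel sets $A,B\subseteq\R^n$, let $[A,B]:=\{z\in\Omega:x\in A,\ \E(z)\in B\}$. The \emph{size} and the \emph{excess} of the pair $(A,B)$ are
\[
a:=\min\{\mu_0(A),\mu_N(B)\},\qquad \Delta:=\mu_0(A)+\mu_N(B)-1\le a .
\]
Every $\bP\in\Pi(\mu_N)$ satisfies $\bP[A,B]\ge\Delta$. We call $(A,B)$ a \emph{$\kappa$-cut} if $a>0$ and $\Delta\ge-\kappa a$. Thus a cut is a pair of sets between which mass is forced, or nearly forced, to travel. Every $\kappa$-cut satisfies
\begin{equation}\label{eq:small}
\br{\mu_0(A)}\le2a,\qquad a-\Delta_+\le\br{\mu_N(B)}\le2a .
\end{equation}
Let $c(A,B):=\inf_{[A,B]}c\in[0,\infty]$ be the least cost of driving some point of $A$ into $B$. For $a\in(0,1]$, define the nonincreasing profiles
\begin{equation}
L_\kappa(a):=\sup\log\frac1{\bQ[A,B]},\qquad \Lambda_\kappa(a):=\sup c(A,B),
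\end{equation}
where both suprema are over the $\kappa$-cuts of size at least $a$. A bound on $L_\kappa$ asks that many trajectories cross each cut. A bound on $\Lambda_\kappa$ asks for just one.

\section{Cut characterization of robust feasibility}\label{sec:cut}

This section uses only Assumption~\ref{as:cost}. We first observe that the level sets of dual functions form cuts.

\begin{lemma}[Dual estimates]\label{lem:dual}
Suppose that $\bar L:=\int_0^1L_\kappa(a)\dd a<\infty$. Let $(\varphi,\chi)$ be admissible in~\eqref{eq:dual} and let $\nu\in\Nb_{\kappa/4}$. With quantiles taken under $\mu_0$ and $\nu$, respectively,
\begin{equation}\label{eq:quant}
\varphi^\downarrow(s)-\chi^\downarrow(s)\le L_\kappa(\br{s}/2),\qquad \int\varphi\,\dd\mu_0-\int\chi\,\dd\nu\le4\bar L .
\end{equation}
If moreover $\int\chi\,\dd\mu_N=0$ and $\int\varphi\,\dd\mu_0\ge-M$, then $\|\varphi\|_{L^1(\mu_0)}+\|\chi\|_{L^1(\mu_N)}$ is bounded in terms of $\kappa$, $\bar L$ and $M$.
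\end{lemma}

\begin{proof}
Let $A:=\{\varphi\ge\varphi^\downarrow(s)\}$ and $B:=\{\chi\le\chi^\downarrow(s)\}$. Then $\mu_0(A)\ge s$ and $\nu(B)\ge1-s$. Comparing $\nu$ with $\mu_N$ on $B$ and on its complement gives $\mu_N(B)\ge1-s-\kappa\br{s}/3$. Hence $(A,B)$ is a $\kappa$-cut of size at least $\br{s}/2$. Admissibility gives $\ee^{\varphi^\downarrow(s)-\chi^\downarrow(s)}\bQ[A,B]\le1$, which proves the first inequality. Integration over $s$ proves the second.

For the last claim, use the second inequality with
\[
\nu=\Bigl(1-\frac\kappa8\Bigl(\operatorname{sgn}\chi-\int\operatorname{sgn}\chi\,\dd\mu_N\Bigr)\Bigr)\mu_N .
\]
It gives $\frac\kappa8\|\chi\|_{L^1(\mu_N)}\le4\bar L+M$. The first inequality with $\nu=\mu_N$ then bounds $\int\varphi_+\dd\mu_0$, and $\|\varphi\|_{L^1(\mu_0)}\le2\int\varphi_+\dd\mu_0+M$.
\end{proof}

For the converse, we construct a single perturbation of the target that forces mass across cuts of many different sizes at once. The proof is in Appendix~\ref{app:nec}.

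\begin{lemma}[Necessity of the cut conditions]\label{lem:nec}
If MaxEnt steering is robustly feasible, then $\int_0^1L_\kappa<\infty$ for some $\kappa$. If unregularized steering is robustly feasible, then $\int_0^1\Lambda_\kappa<\infty$ for some $\kappa$.
\end{lemma}

\begin{theorem}[Cut criterion]\label{thm:cut}
Under Assumption~\ref{as:cost}, MaxEnt steering is robustly feasible at $\mu_N$ if and only if
\begin{equation}\label{eq:Ltest}
\int_0^1L_\kappa(a)\,\dd a<\infty\quad\text{for some }\kappa\in(0,1].
\end{equation}
In that case, the optimizer is $\bP^*=\ee^{\varphi\ominus\chi}\bQ$ with $\varphi\in L^1(\mu_0)$ and $\chi\in L^1(\mu_N)$, where $\chi$ may equal $+\infty$ on a $\mu_N$-null set. It is generated by the Markov policy
\begin{equation}\label{eq:doob}
\pi_k^*(\dd u\mid x)\propto b_{k+1}(f_k(x,u))R_k(\dd u),
\end{equation}
where $b_N:=\ee^{-\chi}$ and $b_k(x):=\ee^{-q_k(x)}\int b_{k+1}(f_k(x,u))R_k(\dd u)$.
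\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:nec}. Sufficiency follows from~\eqref{eq:dual} and~\eqref{eq:quant}.

Take a maximizing sequence $(\varphi_j,\chi_j)$ in~\eqref{eq:dual} for $\nu=\mu_N$, normalized so that $\int\chi_j\dd\mu_N=0$ and $\bP_j:=\ee^{\varphi_j\ominus\chi_j}\bQ$ has mass one. Then
\[
\kl{\bP^*}{\bP_j}=S(\mu_N)-\int\varphi_j\,\dd\mu_0\to0 .
\]
By Pinsker's inequality, $\ee^{\varphi_j\ominus\chi_j}\to\dd\bP^*/\dd\bQ$ holds $\bQ$-a.e.\ along a subsequence. The sequence $(\varphi_j,\chi_j)$ is bounded in $L^1$ by Lemma~\ref{lem:dual}. By Koml\'os' theorem~\cite{Komlos}, the Ces\`aro means of a further subsequence converge a.e.\ to integrable functions $\varphi$ and $\chi$.

Let $Y$ be the set on which the means of $\chi_j$ have a finite limit, and set $\chi:=+\infty$ off $Y$. Then $\dd\bP^*/\dd\bQ=\ee^{\varphi\ominus\chi}$ holds $\bQ$-a.e.\ on $\E^{-1}(Y)$. Both sides vanish $\bQ$-a.e.\ elsewhere, since $\mu_N(Y)=1$. Integrating out $u_{k+1},\dots,u_{N-1}$ shows that the conditional law of $u_k$ given the history is~\eqref{eq:doob}, $\bP^*$-almost surely.
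\end{proof}

\begin{remark}[All-to-all reachability]
Under the hypotheses of~\cite[Theorem~3]{IK}, the proof given there yields $\bQ[A,B]\ge C^{-1}\mu_0(A)\mu_N(B)$. Thus $L_1(a)\le2\log(1/a)+C$, a special case of~\eqref{eq:Ltest}. \hfill$\diamondsuit$
\end{remark}

\section{Equivalence with unregularized distribution steering}\label{sec:main}

We now show that $L_\kappa$ can be replaced by $\Lambda_\kappa$ in~\eqref{eq:Ltest}. We state the hypotheses, prove the equivalence, and then let the regularization vanish.

\subsection{Regularity and rank assumptions}

\begin{assumption}[Smooth system of polynomial growth]\label{as:sys}
The set $\U$ is closed and convex, with nonempty interior. Each $f_k$ extends to a $C^\infty$ map on $\R^n\times\R^m$, and each of its derivatives grows at most polynomially. The Lipschitz constants of $q_k$ and $\ell_k$ on the ball of radius $R$ are finite and grow at most polynomially in $R$. Moreover, $\ell_k(u)\ge\|u\|^\alpha-K$ for some $\alpha,K>0$.
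\end{assumption}

This covers all polynomial systems with convex inputs and standard quadratic costs. If $\U$ and $\supp\mu_0$ are compact, the growth conditions are no restriction, because the data can be modified away from all trajectories.

\begin{assumption}[Marginals]\label{as:marg}
The marginals have densities $\rho_0$ and $\rho_N$. For some $\alpha,K>0$, we have $\int\|x\|^\alpha\dd\mu_0<\infty$ and
\begin{equation}\label{eq:holder}
\int|\rho(x+w)-\rho(x)|\,\dd x\le K\|w\|^\alpha,\qquad w\in\R^n,\quad\rho\in\{\rho_0,\rho_N\}.
\end{equation}
\end{assumption}

Every density of bounded variation satisfies~\eqref{eq:holder}. The densities may vanish, jump, or be unbounded.

Let $X^\circ$ and $Y^\circ$ be the open sets of points near which $\rho_0$ and $\rho_N$, respectively, are essentially bounded away from zero. Put
\[
\Omega^\circ:=\{(x,\bu):x\in X^\circ,\ \bu\in\operatorname{int}\V,\ \E(x,\bu)\in Y^\circ,\ \rank D\E(x,\bu)=n\},
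\]
where $D\E$ is the derivative with respect to both $x$ and $\bu$. A \emph{zigzag} of length $j$ consists of points $z_i=(\xi_{i-1},\bu^i)$ and $z_i'=(\xi_i,\bv^i)$ of $\Omega^\circ$ such that $\E(z_i)=\E(z_i')$ for $i=1,\dots,j$. It repeatedly runs the system forward with one input sequence and backward with another.

\begin{assumption}[One zigzag of full rank]\label{as:zig}
There is a zigzag such that, for every $w\in\R^n$, the linear equations
\begin{equation}\label{eq:zig}
D\E(z_i)(\dot\xi_{i-1},\dot\bu^i)=D\E(z_i')(\dot\xi_i,\dot\bv^i),\qquad i=1,\dots,j,
\end{equation}
have a solution with $\dot\xi_0=0$ and $\dot\xi_j=w$.
\end{assumption}

If $\rank D_\bu\E(z)=n$ at a single $z\in\Omega^\circ$, the assumption holds with $j=1$ and $z_1=z_1'=z$. It can also hold with $m=N=1$ in any dimension, as Example~\ref{ex:curve} shows.

\subsection{Main equivalence}

We need to perturb a trajectory without violating the input constraint. Fix a closed ball in $\V$ with center $\bu_*$ and radius $\epsilon_*\in(0,1]$. Let $\theta=(h,\bv)$ be uniformly distributed on the unit ball $\mathbb B$ of $\R^{n+d}$. For $z=(x,\bu)\in\Omega$ and $r\in(0,1]$, define
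\begin{equation}\label{eq:zr}
\zeta_z:=(h,\ \bu_*+\epsilon_*\bv-\bu),\qquad z^r:=z+r\zeta_z .
\end{equation}
By convexity, $z^r\in\Omega$, and its density is at most $Cr^{-(n+d)}$. Let $g_{z,r}$ be the law of $(\E(z^r)-\E(z))/r$, and let $g_{z,0}$ be the law of $D\E(z)\zeta_z$.

\begin{lemma}[Local randomization]\label{lem:loc}
Under Assumption~\ref{as:sys}, there is a constant $C$ with the following property. Let $R\ge2$, let $z,z'\in\Omega$ have norm at most $R$, and suppose that $\lambda:=\sigma_n(D\E(z'))>0$. Then $g_{z',0}$ has a density supported in the ball of radius $R^C$, and
\[
\|g_{z,r}(\cdot-w)-g_{z',0}\|_{\rm TV}\le\lambda^{-1}R^C\bigl(r+\|z-z'\|+\|w\|\bigr),\qquad r\in[0,1],\ w\in\R^n .
\]
\end{lemma}

\begin{proof}
The two measures are the laws of $T'(\theta)$ and $T(\theta)$, respectively, where $T$ is affine and $\|T'-T\|_{C^1(\mathbb B)}\le R^C(r+\|z-z'\|+\|w\|)$. The linear part of $T$ has a right inverse $T^\dagger$ of norm at most $1/(\epsilon_*\lambda)$, and $\|T\|\le R^C$ on $\mathbb B$. This gives the first claim.

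We have $T'=T\circ\Psi$ with $\Psi:=\mathrm{id}+T^\dagger(T'-T)$. Let $\eta:=\|\Psi-\mathrm{id}\|_{C^1(\mathbb B)}$. If $\eta\le1/2$, then $\Psi$ is injective, has Jacobian $1+O(\eta)$, and maps $\mathbb B$ into $(1+\eta)\mathbb B$. The laws of $\Psi(\theta)$ and $\theta$ therefore differ by at most $C\eta$. This bound is trivial for $\eta>1/2$, and applying $T$ does not increase the distance.
\end{proof}

The next proposition is the core of the paper. It converts single crossings of cuts into a lower bound on the probability of crossing, with only a polylogarithmic loss in the exponent.

\begin{proposition}[Crossing estimate]\label{prop:cross}
Suppose that Assumptions~\ref{as:cost}--\ref{as:zig} hold and that $\int_0^1\Lambda_\kappa<\infty$. Then there are $\delta\in(0,1)$ and $C<\infty$ such that
\begin{equation}\label{eq:cross}
L_\delta(a)\le\Lambda_\kappa(\delta a)+C\log^4(2/a),\qquad a\in(0,1].
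\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:cross}. Its outline is as follows. Suppose that a cut $(A,B)$ is crossed with very small probability. At the two ends of any cheap trajectory, outside small exceptional sets of states, the local densities of $A$ and $B$ then sum to at most about one. The level sets of these densities are not joined by any cheap trajectory. The bound on $\Lambda_\kappa$ consequently forces both densities to be almost constant. Thus $A$ is spread evenly through space, yet nearly invariant under zigzags. A single zigzag of full rank excludes this.

\begin{theorem}[Equivalence of MaxEnt and unregularized robust feasibility]\label{thm:main}
Under Assumptions~\ref{as:cost}--\ref{as:zig}, the following are equivalent:
\begin{itemize}
\item[(a)] MaxEnt steering is robustly feasible at $\mu_N$;
\item[(b)] unregularized steering is robustly feasible at $\mu_N$;
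\item[(c)] $\int_0^1\Lambda_\kappa(a)\,\dd a<\infty$ for some $\kappa\in(0,1]$.
\end{itemize}
When they hold, the SB exists and is realized by the policy~\eqref{eq:doob}.
\end{theorem}

\begin{proof}
The growth of $\ell_k$ gives
\begin{equation}\label{eq:expmom}
\int\ee^{c/2}\dd\bQ\le Z^{-1}\prod_{k}\int_\U\ee^{-\ell_k(u)/2}\dd u<\infty .
\end{equation}
Since $\frac12\int c\,\dd\bP\le\kl{\bP}{\bQ}+\log\int\ee^{c/2}\dd\bQ$, (a) implies (b). By Lemma~\ref{lem:nec}, (b) implies (c). Under (c), the right-hand side of~\eqref{eq:cross} is integrable, so Theorem~\ref{thm:cut} gives (a) and the last assertion.
\end{proof}

\begin{remark}[Control cost versus entropy]
In~\cite[Remark~3]{IK}, the system $x_1=\frac12+\frac1\pi\arctan u_0$ with cost $u_0^2/2$ can reach the uniform distribution on $(0,1)$, but not at finite MaxEnt cost. Condition (c) detects this. For $a<1/2$, crossing the cut $(\R,(0,a))$ costs $\frac12\cot^2(\pi a)$, which is not integrable. \hfill$\diamondsuit$
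\end{remark}

\subsection{Vanishing regularization}

For $\varepsilon\in(0,1]$, the expected cost minus $\varepsilon$ times the policy entropy equals, up to a constant,
\begin{equation}\label{eq:Jeps}
(1-\varepsilon)\int c\,\dd\bP+\varepsilon\kl{\bP}{\bQ}.
\end{equation}
This is again a MaxEnt problem. Let $\bP_\varepsilon$ be its minimizer over $\Pi(\mu_N)$.

\begin{theorem}[Recovery of unregularized optimal steering]\label{thm:limit}
Suppose that Assumptions~\ref{as:cost}--\ref{as:zig} and one of (a)--(c) hold. Then $\int c\,\dd\bP_\varepsilon\to W(\mu_N)$ as $\varepsilon\to0$. The family $\{\bP_\varepsilon\}_{\varepsilon\le1/2}$ is tight, and each of its weak limit points as $\varepsilon\to0$ attains $W(\mu_N)$.
\end{theorem}

\begin{proof}
Let $W_*$ be the infimum of $\int c\,\dd\bP$ over those $\bP\in\Pi(\mu_N)$ with $\kl{\bP}{\bQ}<\infty$. It is finite by (a) and~\eqref{eq:expmom}. Comparison in~\eqref{eq:Jeps} gives $\int c\,\dd\bP_\varepsilon\to W_*$. Tightness follows from the growth of $\ell_k$. Since $\E$ and $c\ge0$ are continuous, it remains to prove that $W_*\le W(\mu_N)$.

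Apply~\eqref{eq:dual} to the normalization of $\ee^{-c/\varepsilon}\bQ$. We obtain bounded functions $\varphi_\varepsilon,\chi_\varepsilon$ with
\begin{equation}\label{eq:epsdual}
\int\ee^{(\varphi_\varepsilon\ominus\chi_\varepsilon-c)/\varepsilon}\dd\bQ\le1,\qquad \int\chi_\varepsilon\dd\mu_N=0,\qquad\int\varphi_\varepsilon\dd\mu_0\ge W_*-\varepsilon .
\end{equation}
Jensen's inequality gives $\int\ee^{\varphi_\varepsilon\ominus\chi_\varepsilon-c}\dd\bQ\le1$. By H\"older's inequality and~\eqref{eq:expmom}, $\int\ee^{(\varphi_\varepsilon\ominus\chi_\varepsilon)/3}\dd\bQ\le\ee^{C}$ with $C$ independent of $\varepsilon$. Now apply Lemma~\ref{lem:dual} to $(\varphi_\varepsilon/3-C,\chi_\varepsilon/3)$. It shows that $\varphi_\varepsilon$ and $\chi_\varepsilon$ are bounded in $L^1$, and that $\varphi_\varepsilon^\downarrow-\chi_\varepsilon^\downarrow\le\Theta$ for a fixed nonnegative $\Theta\in L^1(0,1)$.

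Truncate both functions to $[-T,T]$. This lowers $\varphi_\varepsilon^\downarrow-\chi_\varepsilon^\downarrow$ by at most $\Theta$, and only on a set of measure at most $C/T$. The dual objective therefore decreases by at most some $\omega(T)$, which is independent of $\varepsilon$ and tends to zero as $T\to\infty$. Since $c\ge0$, truncation does not increase $(\varphi_\varepsilon\ominus\chi_\varepsilon-c)_+$, whose $\bQ$-integral is at most $\varepsilon$ by~\eqref{eq:epsdual}.

Let $(\varphi,\chi)$ be a weak$^*$ limit in $L^\infty(\R^n)^2$ of the truncated pairs along a sequence $\varepsilon\to0$. On $\{\rank D\E=n\}$, the maps $x$ and $\E$ send absolutely continuous measures to absolutely continuous measures. Hence
\begin{equation}\label{eq:ae}
\varphi\ominus\chi\le c\quad\bQ\text{-a.e. on }\{\rank D\E=n\},\qquad\int\varphi\,\dd\mu_0-\int\chi\,\dd\mu_N\ge W_*-\omega(T).
\end{equation}

Consider $z=(x,\bu)\in\Omega$ such that $x$ is a Lebesgue point of $\varphi$ and a density point of $\{\rho_0>0\}$, and $\E(z)$ is a regular value of $\E$ and a Lebesgue point of $\chi$. As $r\to0$, the first inequality of~\eqref{eq:ae} holds at $z^r$ with probability tending to one. By Lemma~\ref{lem:loc}, $(\varphi\ominus\chi)(z^r)\to(\varphi\ominus\chi)(z)$ in probability. So the inequality holds at $z$ itself. By the theorems of Lebesgue and Sard, every $\bP\in\Pi(\mu_N)$ is concentrated on such points. Therefore $\int c\,\dd\bP\ge W_*-\omega(T)$, and we let $T\to\infty$.
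\end{proof}

\section{Reachability conditions and examples}\label{sec:special}

The proofs for this section, other than the examples, are in Appendix~\ref{app:special}.

\subsection{Bounded inputs}

With compact data, the costs play no role.

\begin{corollary}[Strict Hall condition]\label{cor:compact}
Suppose that Assumptions~\ref{as:cost}--\ref{as:zig} hold and that $\U$ and $\supp\mu_0$ are compact. Then MaxEnt steering is robustly feasible if and only if there is $\kappa>0$ such that
\begin{equation}\label{eq:hall}
\mu_N\bigl(\E(A\times\V)\bigr)\ge\mu_0(A)+\kappa\,\mu_0(A)\bigl(1-\mu_0(A)\bigr)\qquad\text{for all compact }A\subseteq\supp\mu_0 .
\end{equation}
\end{corollary}

Here $\E(A\times\V)$ is the set reachable from $A$. With $\kappa=0$, \eqref{eq:hall} is Strassen's condition for the target to be reachable by some policy~\cite{Strassen}. Any positive $\kappa$ thus suffices for finite MaxEnt cost.

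\subsection{Mixtures and underactuated systems}

One robustly feasible target produces many others.

\begin{corollary}[Mixtures]\label{cor:mix}
Suppose that Assumptions~\ref{as:cost}--\ref{as:zig} and (c) hold. Let $\nu$ have a density satisfying~\eqref{eq:holder}, and let $W(\nu)<\infty$. Then MaxEnt steering is robustly feasible at $(1-\vartheta)\nu+\vartheta\mu_N$ for every $\vartheta\in(0,1]$.
\end{corollary}

This does not follow by mixing policies. If $S(\nu)=\infty$ and $\vartheta<1$, every such mixture has infinite MaxEnt cost.

\begin{example}[One scalar input and one step]\label{ex:curve}
Let $n\ge2$, $N=1$, $\U=[-1,1]$, $q_0=\ell_0=0$, and
\[
x_1=x_0+\gamma(u_0),\qquad\gamma(u):=(u,u^2,\dots,u^n),\qquad\rho_0(x):=2^{-n}\ee^{-\sum_i|x_i|}.
\]
Each state reaches only a curve, so the sufficient conditions of~\cite{IK} do not apply. Let $\mu_N$ be the law of $x+\gamma(u)$, where $x\sim\mu_0$ and $u$ is independent and uniform. Assumptions~\ref{as:cost}--\ref{as:marg} hold. Zigzags satisfy $\xi_i=\xi_{i-1}+\gamma(u^i)-\gamma(v^i)$. Choosing $n$ distinct values $u^i=v^i$ verifies Assumption~\ref{as:zig}, because the vectors $\gamma'(u^i)$ are linearly independent.

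To verify (c), suppose that $[A,B]=\varnothing$. With $v$ an independent copy of $u$,
\[
-\Delta=\Pr\bigl(x\notin A,\ x+\gamma(u)\notin B\bigr)\ge\Pr\bigl(x\notin A,\ x+\gamma(u)-\gamma(v)\in A\bigr).
\]
The vector $w=\gamma(u)-\gamma(v)$ is bounded and symmetric, and $\log\rho_0$ is Lipschitz. Hence $\mathbb E|\one_A(x+w)-\one_A(x)|\le C|\Delta|$. The same bound holds for a sum of $n$ independent copies of $w$. By the linear independence above, the law of this sum dominates a multiple of Lebesgue measure near the origin. A fixed mollification $F$ of $\one_A$ therefore satisfies
\[
\int\bigl(\|\nabla F\|+|F-\one_A|\bigr)\dd\mu_0\le C|\Delta| .
\]
The $L^1$ Poincar\'e inequality for $\mu_0$~\cite{BH} gives $\br{\mu_0(A)}\le C|\Delta|$. As $\Delta\le0$, the size of $(A,B)$ is at most $\br{\mu_0(A)}$. So $(A,B)$ is not a $\kappa$-cut when $\kappa<1/C$, and $\Lambda_\kappa\equiv0$.

Now consider the target $\mu_0$. It satisfies all four assumptions and is reached by the interior input $u_0=0$. Comparing the means of the second coordinate shows that every policy reaching it has $\mathbb E u_0^2=0$. Thus $W(\mu_0)=0$ but $S(\mu_0)=\infty$, so robustness cannot be omitted from Theorem~\ref{thm:main}. Nevertheless, Corollary~\ref{cor:mix} gives $S((1-\vartheta)\mu_0+\vartheta\mu_N)<\infty$ for every $\vartheta\in(0,1]$. \hfill$\diamondsuit$
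\end{example}

\subsection{Role of the rank and density assumptions}

For a natural class of systems, Assumption~\ref{as:zig} is a consequence of robust feasibility.

\begin{proposition}[Invertible polynomial systems]\label{prop:poly}
Suppose that Assumptions~\ref{as:cost}--\ref{as:marg} hold and that $\rho_0,\rho_N$ are lower semicontinuous. Suppose also that each $f_k$ is polynomial and that $f_k(\cdot,u)$ is a diffeomorphism of $\R^n$ for every $u\in\U$. Then (b) implies Assumption~\ref{as:zig}. Consequently, (a) and (b) are equivalent without any rank hypothesis.
\end{proposition}

In contrast, the regularity~\eqref{eq:holder} cannot be replaced by boundedness of the densities.

\begin{example}[Rough densities]\label{ex:rough}
Let $n=m=N=1$, $\U=[-1,1]$ and $q_0=\ell_0=0$. For $j\ge2$, let $I_j:=[2^{-j},\frac32 2^{-j}]$ and $\eta_j:=\exp(-2^j)$. Take smooth functions $g_j$ with disjoint compact supports in $(0,1)$ and $g_j=1$ on $I_j$. Take a smooth $g_0$ supported in $(1,4)$ with $g_0=1$ on $[2,3]$, and a smooth $b\ge0$ supported in $(-1,1)$ with maximum one. Define
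\[
f_0(x,u):=x+5g_0(x)u+\sum_{j\ge2}3\lambda_jg_j(x)\,b(u/\eta_j).
\]
Choose $\lambda_j>0$ so that $I_j$ splits into finitely many intervals of length $4\lambda_j$, and so small that the series converges in every $C^k$ norm. Let $X$ be the union of the first quarters of all these intervals, and let $Y$ be the union of their middle halves. Let $\mu_0$ be uniform on $X\cup[2,3]$ and $\mu_N$ uniform on $Y\cup[4,79/16]$. Both sets have length $17/16$. All assumptions other than~\eqref{eq:holder} hold.

Every point of a first quarter reaches the whole adjacent middle half. For $\nu\in\Nb_{1/2}$, that half has at least as much mass as the quarter. Every point of $[2,3]$ reaches the entire support of the target and can supply the remaining mass. Hence $W=0$ on $\Nb_{1/2}$. However, $\mu_N(X)=0$, so every policy reaching $\mu_N$ uses $|u_0|<\eta_j$ on $X\cap I_j$. Its MaxEnt cost is at least $\sum_j\mu_0(X\cap I_j)2^j=\infty$. \hfill$\diamondsuit$
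\end{example}

\section{Conclusion}\label{sec:concl}

We characterized robust finite-cost feasibility of MaxEnt distribution steering by an integral test over cuts. For smooth systems of polynomial growth, regular marginals and one zigzag of full rank, the test depends only on reachability and control cost. In this setting, entropy regularization loses no robustly reachable target, and its effect on the optimal cost vanishes with its weight.

Two questions remain. The first is to decide finite-cost feasibility at targets that are reachable but not robustly so, where Example~\ref{ex:curve} shows that entropy can be a real obstruction. The second is whether Assumption~\ref{as:zig} can be removed beyond the class in Proposition~\ref{prop:poly}.

\appendices

\section{Proof of Lemma~\ref{lem:nec}}\label{app:nec}

Let $V$ stand for $S$ or $W$, and suppose that it is finite on $\Nb_{\kappa_0}$. In the Banach space of mean-zero elements of $L^\infty(\mu_N)$, consider the convex symmetric sets
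\[
D_M:=\bigl\{\sigma:\|\sigma\|_\infty\le\kappa_0,\ V((1+\sigma)\mu_N)<M,\ V((1-\sigma)\mu_N)<M\bigr\},\qquad M=1,2,\dots
\]
They cover a ball. By Baire's theorem, the closure of some $D_M$ contains a closed ball of radius $\delta\in(0,1]$ about zero. Put $\kappa:=\delta/32$.

Take finitely many $\kappa$-cuts $(A_j,B_j)$, $j=1,2,\dots$, with excesses $\Delta_j$ and with sizes satisfying $a_{j+1}\le2^{-7}a_j$. We claim that there is $\nu$ such that
\begin{equation}\label{eq:force}
V(\nu)<M,\qquad\mu_0(A_j)+\nu(B_j)-1\ge\kappa a_j\quad\text{for all }j.
\end{equation}
If $\mu_N(B_j)\le1/2$, set $Y_j:=B_j$ and $\epsilon_j:=1$. Otherwise, set $Y_j:=\R^n\setminus B_j$ and $\epsilon_j:=-1$. Let $m_j:=\mu_N(Y_j)\le1/2$. By~\eqref{eq:small}, $m_j\ge a_j-(\Delta_j)_+$ and $\sum_{i>j}m_i\le a_j/32$.

Let $\tau(y):=\epsilon_j$, where $j$ is the largest index with $y\in Y_j$, and let $\tau(y):=0$ if there is none. Its mean satisfies $|\bar\tau|\le\sum_jm_j\le3/4$. Hence $\sigma:=\frac\delta2(\tau-\bar\tau)$ has norm at most $\delta$, and
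\[
\int_{B_j}\sigma\,\dd\mu_N=\epsilon_j\int_{Y_j}\sigma\,\dd\mu_N\ge\frac\delta2\Bigl(\frac{m_j}4-2\sum_{i>j}m_i\Bigr)\ge\frac{3\delta}{32}a_j-\frac\delta8(\Delta_j)_+ .
\]
Adding $\Delta_j\ge-\kappa a_j$ gives $\Delta_j+\int_{B_j}\sigma\,\dd\mu_N\ge2\kappa a_j$. Approximating $\sigma$ by an element of $D_M$ proves~\eqref{eq:force}.

Choose $\bP\in\Pi(\nu)$ with objective value below $M$. By~\eqref{eq:force}, $\bP[A_j,B_j]\ge\kappa a_j$. If $F\ge0$ and $\bP(F\ge t_j)\ge\kappa a_j/2$ for numbers $t_j\ge0$, then $F^\downarrow\ge t_j$ on the disjoint intervals $(\kappa a_j/4,\kappa a_j/2)$. Therefore
\begin{equation}\label{eq:lac}
\sum_ja_jt_j\le\frac4\kappa\int F\,\dd\bP .
\end{equation}

For $V=W$, take $F=c$ and $t_j=c(A_j,B_j)$. For $V=S$, take
\[
F=\Bigl(\log\frac{\dd\bP}{\dd\bQ}\Bigr)_+,\qquad t_j=\Bigl(\log\frac{\kappa a_j}{2\bQ[A_j,B_j]}\Bigr)_+ .
\]
Here $\int F\dd\bP\le M+1$, and the part of $[A_j,B_j]$ on which $\dd\bP/\dd\bQ<\kappa a_j/(2\bQ[A_j,B_j])$ has $\bP$-measure at most $\kappa a_j/2$. Since $\sum_ja_j\log(2/(\kappa a_j))$ is bounded, \eqref{eq:lac} bounds $\sum_ja_jc(A_j,B_j)$ in the first case and $\sum_ja_j\log(1/\bQ[A_j,B_j])$ in the second. The bounds do not depend on the family of cuts.

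Finally, let $v_i$ be the supremum of $c(A,B)$, respectively of $\log(1/\bQ[A,B])$, over the $\kappa$-cuts with size in $(2^{-i-1},2^{-i}]$. Set $v_i:=0$ if there are none. Applying the bound to each residue class of $i$ modulo $8$ gives $\sum_{i\ge0}2^{-i}v_i<\infty$. The corresponding profile at $a$ is at most $\sum_{i:2^{-i}\ge a}v_i$, so it is integrable.

\section{Proof of Proposition~\ref{prop:cross}}\label{app:cross}

In this appendix, constants may depend on the system, the marginals, $\kappa$ and $\int_0^1\Lambda_\kappa$, but not on $\delta$ or on the cut. Let $\delta\le1/4$ be small, and let $(A,B)$ be a $\delta$-cut of size $a$. Put
\[
t:=\delta a,\qquad H:=\log(1/t)\ge1,\qquad\Lambda:=\Lambda_\kappa(t)+1 .
\]
Since $\Lambda_\kappa$ is monotone and integrable, $\Lambda\le C/t$. For a large constant $C_1$ fixed in Step~3, we assume
\begin{equation}\label{eq:contra}
\log\frac1{\bQ[A,B]}>\Lambda_\kappa(t)+C_1\delta^{-3}H^4
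\end{equation}
and deduce that $a\le Ct$. This is impossible once $\delta<1/C$. The right-hand side of~\eqref{eq:contra} is nonincreasing in $a$, so~\eqref{eq:cross} will follow.

\subsection*{Step 1: Reduction to polynomially many kernels}

By the moment and growth assumptions, we can choose $R=t^{-C}\ge2$ such that $\mu_0(\|x\|>R)\le t$, and such that $c(z)\le\Lambda$ implies $\|\bu\|\le R$. Put
\[
\tau:=t(2R)^{-n},\qquad A':=A\cap\{\rho_0\ge\tau\}.
\]
Then $\mu_0(A\setminus A')\le2t$.

We use the following case of the quantitative Sard theorem~\cite{Yomdin}, \cite[Theorem~9.2]{YC}. Let $D\ge n$, and let $\Phi$ map the unit ball of $\R^D$ to $\R^n$, with derivatives of orders $1,\dots,2D$ bounded by one. For $\lambda\in(0,1]$, the set $\Phi(\{\sigma_n(D\Phi)\le\lambda\})$ is covered by $C\lambda^{-(n-1)-1/2}$ balls of radius $\lambda$, where $C$ depends only on the dimensions. In particular, its volume is at most $C\lambda^{1/2}$.

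After rescaling, this shows that the compact set
\[
Y_{\rm c}:=\E\bigl(\{z\in\R^{n+d}:\|z\|\le2R,\ \sigma_n(D\E(z))\le\lambda\}\bigr)
\]
has volume at most $t^{-C}\lambda^{1/2}$. Comparing $\rho_N$ with its averages over balls of radius $r$ gives $\mu_N(Y_{\rm c})\le Kr^\alpha+Cr^{-n}t^{-C}\lambda^{1/2}$. Choosing $r$ and then $\lambda$ as sufficiently high fixed powers of $t$, we obtain $\mu_N(Y_{\rm c})\le t$. Define
\[
\Omega_t:=\{z=(x,\bu)\in\Omega:\|x\|\le R,\ c(z)\le\Lambda,\ \E(z)\notin Y_{\rm c}\}.
\]

Let $\mathcal K$ consist of the law $g_0$ of $h$ in~\eqref{eq:zr} and the laws $g_{z',0}$, where $z'$ ranges over a maximal $t^C$-separated subset of $\Omega_t$ with $C$ large. By Lemma~\ref{lem:loc} and Assumptions~\ref{as:sys} and~\ref{as:marg}, there is a constant $p\ge1$ with the following properties.
\begin{itemize}
\item[(K1)] The family $\mathcal K$ has at most $t^{-p}$ elements. Each $g\in\mathcal K$ is supported in the ball of radius $t^{-p}$ and satisfies $\|g(\cdot-w)-g\|_{\rm TV}\le t^{-p}\|w\|$.
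\item[(K2)] For each $z\in\Omega_t$, there is $g^z\in\mathcal K$ such that $\|g_{z,r}-g^z\|_{\rm TV}\le t$ and $c(z^r)\le\Lambda+1$ for all $r\le t^p$.
\item[(K3)] Replacing $\rho_0$ or $\rho_N$ by its averages over a grid of mesh at most $t^p$ changes it by at most $t$ in $L^1$.
\end{itemize}

\subsection*{Step 2: At most scales, local density does not depend on the kernel}

Define
\[
\mathsf k:=\lceil t^{-p-8}\rceil,\qquad s_i:=\mathsf k^{-2i-1},\qquad r_i:=s_i/\mathsf k,\qquad I:=\lceil\delta^{-3}H^3\rceil\le t^{-7}.
\]
The grids of mesh $s_i$ are nested, and $s_{i+1}=r_i/\mathsf k$. Call the cubes of mesh $s_i$ the $i$-cubes, and let $\mathcal F_i$ be the $\sigma$-algebra they generate. Let $\mu$ be $\mu_0$ or $\mu_N$, and let $\hat\mu$ be obtained by averaging its density over $0$-cubes. By (K3), $\|\mu-\hat\mu\|_{\rm TV}\le t$.

For a Borel set $Y$, let $Y_i(y)$ be the fraction of the volume of the $i$-cube containing $y$ that lies in $Y$. Under $\hat\mu$, this is the martingale $\mathbb E[\one_Y\mid\mathcal F_i]$.

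\begin{lemma}[Few exceptional scales]\label{lem:scales}
For every Borel set $Y$, the following holds for all $y$ outside a Borel set of $\mu$-measure at most $Ct$. For each $g\in\mathcal K$, the inequality
\begin{equation}\label{eq:good}
\Bigl|\int\one_Y(y+r_iw)\,g(\dd w)-Y_i(y)\Bigr|\le\delta\br{Y_i(y)}+2t
\end{equation}
fails for at most $C\delta^{-2}H^2$ of the indices $0\le i<I$.
\end{lemma}

\begin{proof}
It suffices to prove this with $Y_i$ in place of $\br{Y_i}$ and to apply the result to $Y$ and to its complement.

Fix $g\in\mathcal K$, and set $p_j:=g((j+[0,1)^n)/\mathsf k)$ for $j\in\mathbb Z^n$. The sum $\sum_jp_jY_{i+1}(y+js_{i+1})$ is the integral in~\eqref{eq:good} with $g$ replaced by its average over the cells of mesh $1/\mathsf k$, translated by at most $\sqrt n/\mathsf k$. By (K1), the sum and the integral differ by at most $Ct^{-p}/\mathsf k\le t$, as $\delta$ is small.

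Discard the points that lie within $(t^{-p}+1)r_i$ of the boundary of their $i$-cube for some $i<I$. Their $\hat\mu$-measure is at most $CIt^{-p}/\mathsf k\le Ct$. For the remaining $y$, all the points $y+js_{i+1}$ with $p_j>0$ lie in the $i$-cube of $y$.

Let $\oplus$ denote translation modulo the $i$-cube, viewed as a torus. For all $y$, put
\[
M_i:=Y_i+t,\qquad\widetilde M_i(y):=\sum_jp_jM_{i+1}(y\oplus js_{i+1}),\qquad\mathcal B_i:=\{|\widetilde M_i-M_i|>\delta M_i\}\in\mathcal F_{i+1}.
\]
If $y$ has not been discarded and $y\notin\mathcal B_i$, the left-hand side of~\eqref{eq:good} is at most $\delta Y_i(y)+2t$. It remains to count the events $\mathcal B_i$ that occur.

The convex function $\psi(v):=v-1-\log v$ is nonnegative, and it is at least $\delta^2/3$ when $|v-1|>\delta$. The translations $\oplus$ preserve the conditional law of $\hat\mu$ on each $i$-cube. Jensen's inequality therefore gives
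\[
\frac{\delta^2}3\,\hat\mu(\mathcal B_i\mid\mathcal F_i)\le\mathbb E\bigl[\psi(\widetilde M_i/M_i)\mid\mathcal F_i\bigr]\le\mathbb E\bigl[\psi(M_{i+1}/M_i)\mid\mathcal F_i\bigr]=\log M_i-\mathbb E[\log M_{i+1}\mid\mathcal F_i].
\]
Since $t\le M_i\le2$, summation yields
\[
\sum_{i\ge j}\hat\mu(\mathcal B_i\mid\mathcal F_j)\le3\delta^{-2}\log(2/t)\qquad\text{for every }j.
\]
Let $b:=\lceil6\delta^{-2}\log(2/t)\rceil$. By Markov's inequality, given $\mathcal F_j$, the probability that at least $b$ of the events $\mathcal B_i$ with $i\ge j$ occur is at most $1/2$. Apply this at the stopping times $i+1$ at which the count reaches $b,2b,\dots$ It follows that at least $lb$ events occur with probability at most $2^{-l}$. Take $l:=\lceil\log_2t^{-p-1}\rceil\le CH$, and sum over $g\in\mathcal K$.
\end{proof}

\subsection*{Step 3: From rare crossings to an inequality for all cheap trajectories}

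Let $F_i$ and $G_i$ be the volume fractions of $A'$ and $B$ in the $i$-cubes. Let $F,G$ be their averages over $0\le i<I$, and let $F^*,G^*$ be their maxima over the same range. Comparison with $\hat\mu_0$ and $\hat\mu_N$, together with~\eqref{eq:small}, gives
\begin{equation}\label{eq:means}
\int F\dd\mu_0=\mu_0(A)+O(t),\qquad\int G\dd\mu_N=\mu_N(B)+O(t),\qquad\int\br{F_i}\dd\mu_0+\int\br{G_i}\dd\mu_N\le Ca .
\end{equation}

Let $z=(x,\bu)\in\Omega_t$ and $y:=\E(z)$. On $[A',B]\cap\{c\le\Lambda+1\}$, the density of $\bQ$ is at least $Z^{-1}\tau\ee^{-\Lambda-1}$. Hence, by (K2),
\[
\Pr\bigl(z^{r_i}\in[A',B]\bigr)\le Cr_i^{-(n+d)}\tau^{-1}\ee^{\Lambda}\,\bQ[A,B].
\]
For $i<I$, we have $\log(1/r_i)\le C\delta^{-3}H^4$. Fix $C_1$ in~\eqref{eq:contra} so large that this probability is at most $t$, and also $\bQ[A,B]\le t$. Then
\[
\Pr(x+r_ih\in A')+\Pr(\E(z^{r_i})\in B)\le1+t .
\]

Apply Lemma~\ref{lem:scales} to $(A',\mu_0)$ and to $(B,\mu_N)$, and suppose that $x$ and $y$ lie outside the exceptional sets. Use the kernel $g_0$ at $x$ and the kernel $g^z$ at $y$. For all but a fraction $\eta:=C\delta/H$ of the indices $i<I$, we obtain
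\[
F_i(x)-\delta\br{F_i(x)}+G_i(y)-\delta\br{G_i(y)}\le1+6t .
\]
For every index, $F_i(x)+G_i(y)\le1+\min\{F^*(x),G^*(y)\}$. Averaging over $i$ gives
\begin{equation}\label{eq:avg}
F(x)+G(y)\le1+6t+\frac\delta I\sum_{i<I}\bigl(\br{F_i(x)}+\br{G_i(y)}\bigr)+\eta\min\{F^*(x),G^*(y)\}.
\end{equation}

If $a=\mu_0(A)$, then $\hat\mu_0(A')\le2a$, and Doob's maximal inequality gives
\[
\int F^*\dd\mu_0\le t+\int_0^1\min\{1,2a/v\}\,\dd v\le CaH .
\]
In this case, bound the minimum in~\eqref{eq:avg} by $F^*(x)$. Otherwise $a=\mu_N(B)$, the same estimate holds for $G^*$, and we bound the minimum by $G^*(y)$. In both cases, \eqref{eq:avg} takes the form
\[
F(x)+G(y)\le1+e_0(x)+e_N(y),
\]
where $e_0,e_N\ge0$ and $\int e_0\dd\mu_0+\int e_N\dd\mu_N\le Ct$, by~\eqref{eq:means} and $\eta aH=Ct$.

Define $\widetilde F:=(F-e_0)_+$, except that $\widetilde F:=0$ on its exceptional set and on $\{\|x\|>R\}$. Define $\widetilde G:=(G-e_N)_+$, except that $\widetilde G:=0$ on its exceptional set and on $Y_{\rm c}$. These functions take values in $[0,1]$ and satisfy
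\begin{gather}
\|F-\widetilde F\|_{L^1(\mu_0)}+\|G-\widetilde G\|_{L^1(\mu_N)}\le Ct,\label{eq:close}\\
\widetilde F(x)+\widetilde G(\E(z))\le1\quad\text{for \emph{every} }z=(x,\bu)\in\Omega\text{ with }c(z)\le\Lambda .\label{eq:every}
\end{gather}

\subsection*{Step 4: The local densities are almost constant}

For $s\in(0,1)$, let $A_s:=\{\widetilde F>s\}$ and $B_s:=\{\widetilde G\ge1-s\}$. Denote the size and excess of this pair by $a_s$ and $\Delta_s$. By~\eqref{eq:every}, $c(A_s,B_s)\ge\Lambda>\Lambda_\kappa(t)$. Thus $(A_s,B_s)$ is not a $\kappa$-cut of size at least $t$. Either $\Delta_s<-\kappa a_s$ or $\Delta_s\le a_s<t$, and in both cases
\[
\Delta_s+\kappa a_s\le2t .
\]
On the other hand, $(A,B)$ has excess at least $-t$. By~\eqref{eq:means} and~\eqref{eq:close},
\[
\int_0^1\Delta_s\,\dd s=\int\widetilde F\dd\mu_0+\int\widetilde G\dd\mu_N-1\ge-Ct .
\]
It follows that $\int_0^1a_s\dd s\le Ct$. The layer-cake formula now gives
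\[
\iint|\widetilde F(x)+\widetilde G(y)-1|\,\mu_0(\dd x)\mu_N(\dd y)=\int_0^1\bigl(2\mu_0(A_s)\mu_N(B_s)-\Delta_s\bigr)\dd s\le Ct .
\]
By Fubini's theorem and~\eqref{eq:close}, there is $\beta\in[0,1]$ such that
\begin{equation}\label{eq:flat}
\|F-\beta\|_{L^1(\mu_0)}+\|G-(1-\beta)\|_{L^1(\mu_N)}\le Ct .
\end{equation}
By~\eqref{eq:means}, both $\beta$ and $1-\beta$ are at least $a-Ct$. Hence
\begin{equation}\label{eq:beta}
\beta(1-\beta)\ge a/2-Ct .
\end{equation}

Let $g\in C_c^\infty(X^\circ)$ be a fixed probability density. Replacing $\one_{A'}$ by $F$ changes its integral against $g$ by $O(s_0)=O(t)$. Moreover, $\rho_0$ is essentially bounded away from zero on $\supp g$. The same remarks apply to a fixed probability density $g'\in C_c^\infty(Y^\circ)$. Thus~\eqref{eq:flat} yields
\begin{equation}\label{eq:equi}
\int_{A'}g=\beta+O(t),\qquad\int_{\R^n\setminus B}g'=\beta+O(t),
\end{equation}
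with constants that depend on $g$ and $g'$.

\subsection*{Step 5: The zigzag}

Let $j$ be the length of the zigzag in Assumption~\ref{as:zig}. Since $D\E$ is onto on $\Omega^\circ$, the zigzags of length $j$ form a smooth manifold whose tangent spaces are given by~\eqref{eq:zig}. Starting from any variation of one point $z_i$ or $z_i'$, these equations can be solved successively in both directions. Hence each $z_i$ and $z_i'$ is a submersion from this manifold to $\Omega^\circ$. Consequently, each $\xi_i$ and each $y_i:=\E(z_i)$ is a submersion too. By Assumption~\ref{as:zig}, so is $(\xi_0,\xi_j)$ near the given zigzag.

Fix a random zigzag with a smooth density that is compactly supported in this neighborhood. This choice does not depend on $\delta$ or on the cut. All the variables just listed then have smooth compactly supported densities in their respective open sets. By~\eqref{eq:equi}, the events $\{\xi_i\in A'\}$ and $\{y_i\notin B\}$ all have probability $\beta+O(t)$.

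The laws of $z_i$ and $z_i'$ are dominated by $C\bQ$, so
\[
\Pr(\xi_{i-1}\in A',\ y_i\in B)+\Pr(\xi_i\in A',\ y_i\in B)\le C\bQ[A,B]\le Ct .
\]
Therefore each of $\{\xi_{i-1}\in A'\}$ and $\{\xi_i\in A'\}$ has symmetric difference of probability $O(t)$ with $\{y_i\notin B\}$. Summing over $i$ gives
\[
\Pr(\xi_0\in A',\ \xi_j\notin A')\le Ct .
\]
The density of $(\xi_0,\xi_j)$ is continuous and positive somewhere. It thus dominates a fixed multiple of $g_1(x)g_2(x')$ for some probability densities $g_1,g_2\in C_c^\infty(X^\circ)$. By~\eqref{eq:equi}, the last probability is at least $C^{-1}\beta(1-\beta)-Ct$. Together with~\eqref{eq:beta}, this gives $a\le Ct$, as required.

\section{Proofs for Section~\ref{sec:special}}\label{app:special}

\subsection*{Proof of Corollary~\ref{cor:compact}}

Intersecting $A$ with $\supp\mu_0$ changes neither size nor excess, and $c$ is bounded on $\supp\mu_0\times\V$. Hence (c) holds if and only if, for some $\kappa$, every $\kappa$-cut with $A\subseteq\supp\mu_0$ has $[A,B]\ne\varnothing$.

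Assume~\eqref{eq:hall}, with $\kappa\le1$ without loss of generality. Let $A\subseteq\supp\mu_0$ and $[A,B]=\varnothing$. Approximating $A$ from inside by compact sets gives $\Delta\le-\kappa\br{\mu_0(A)}/2$. In particular $\Delta\le0$, so the size is at most $\br{\mu_0(A)}$. Thus $(A,B)$ is not a $(\kappa/4)$-cut.

Conversely, suppose that every $\kappa$-cut is crossed. Let $A\subseteq\supp\mu_0$ be compact, and put $B:=\R^n\setminus\E(A\times\V)$, $s:=\mu_0(A)$ and $s':=\mu_N(B)$. If $s=0$ or $s'\le(1-s)/2$, then $1-s'-s\ge s(1-s)/2$. Otherwise, the pair has positive size and is not a $\kappa$-cut, so
\[
1-s'-s>\kappa\min\{s,s'\}\ge\kappa s(1-s)/2 .
\]
This proves~\eqref{eq:hall} with $\kappa/2$. Theorem~\ref{thm:main} completes the proof.

\subsection*{Proof of Corollary~\ref{cor:mix}}

The mixture $\nu_\vartheta:=(1-\vartheta)\nu+\vartheta\mu_N$ inherits Assumptions~\ref{as:marg} and~\ref{as:zig}, so it suffices to verify (c) for it. Fix $\bP\in\Pi(\nu)$ with finite cost, and put $\kappa':=\vartheta\kappa/8$. Let $(A,B)$ be a $\kappa'$-cut of size $a$ for $\nu_\vartheta$. Its excesses $\Delta_1$ and $\Delta_2$ for the targets $\nu$ and $\mu_N$ satisfy $(1-\vartheta)\Delta_1+\vartheta\Delta_2\ge-\kappa'a$.

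If $\Delta_1\ge\kappa'a$, then $\bP[A,B]\ge\kappa'a$. Hence $c(A,B)\le c^\downarrow(\kappa'a/2)$, with the quantile taken under $\bP$. Otherwise $\Delta_2\ge-\kappa a/4$ and
\[
\mu_N(B)=\nu_\vartheta(B)+(1-\vartheta)(\Delta_2-\Delta_1)\ge a/2 .
\]
Then $(A,B)$ is a $\kappa$-cut for $\mu_N$ of size at least $a/2$. The cost profile of the mixture is therefore at most $c^\downarrow(\kappa'a/2)+\Lambda_\kappa(a/2)$, which is integrable.

\subsection*{Proof of Proposition~\ref{prop:poly}}

By lower semicontinuity, $\mu_0(X^\circ)=\mu_N(Y^\circ)=1$. Since $\Pi(\mu_N)\ne\varnothing$, some trajectory joins $X^\circ$ to $Y^\circ$. Moving its input slightly into $\operatorname{int}\V$ gives a point $(\bar x,\bar\bu)\in\Omega^\circ$.

Write $\E_\bu:=\E(\cdot,\bu)$. For $\mathbf w=(\bu^1,\bv^1,\dots,\bu^j,\bv^j)\in\V^{2j}$, define
\[
\Phi_j(x,\mathbf w):=\E_{\bv^j}^{-1}\circ\E_{\bu^j}\circ\dots\circ\E_{\bv^1}^{-1}\circ\E_{\bu^1}(x).
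\]
By the implicit function theorem, this map is continuous, and it is analytic on the connected interior of its domain. Suppose that $D_{\mathbf w}\Phi_j$ has rank $n$ at some interior point for some $j$. Then it has rank $n$ at points arbitrarily close to $(\bar x,\bar\bu,\dots,\bar\bu)$. Such points define zigzags in $\Omega^\circ$, and Assumption~\ref{as:zig} holds.

Suppose instead that the rank is always less than $n$. Let $\mathfrak p_j(x)$ be the ideal of real polynomials that vanish on $\Phi_j(x,\V^{2j})$. By analyticity and continuity, this ideal is prime, and it is unchanged if $\V^{2j}$ is replaced by a small open box inside it. The image of that box is semialgebraic and, by Sard's theorem, null. Hence $\mathfrak p_j(x)\ne0$. These ideals decrease with $j$, and chains of prime ideals in a polynomial ring have finite length. Thus $\mathfrak p(x):=\bigcap_j\mathfrak p_j(x)\ne0$. It is the ideal of the orbit of $x$ under the group generated by the maps $\E_\bv^{-1}\circ\E_\bu$.

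Let $A$ be a Borel set invariant under this group. Then $B:=\E_\bu(A)$ does not depend on $\bu$, and every reachable target gives $B$ the mass $\mu_0(A)$. By (b), all members of some $\Nb_\kappa$ give $B$ the same mass. This forces $\mu_0(A)=\mu_N(B)\in\{0,1\}$. Hence every invariant Borel map into a Euclidean space is $\mu_0$-a.e.\ constant.

For each $D$, consider the polynomials in $\mathfrak p(x)$ of degree at most $D$. This subspace is cut out by countably many linear equations that depend continuously on $x$. The orthogonal projection onto it is therefore a Borel function of $x$, and it is invariant, so it is a.e.\ constant. For some $D$, the subspace is nonzero on a set of positive measure. Since $x$ belongs to its own orbit, one nonzero polynomial vanishes at $\mu_0$-almost every $x$. This contradicts the absolute continuity of $\mu_0$.

Finally, the implication from (a) to (b) in Theorem~\ref{thm:main} does not use Assumption~\ref{as:zig}, which gives the last assertion.

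\end{document}
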